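# Sharp Worst-Case Rates for Donor Reuse in Synthetic Difference-in-Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

When each treated unit receives its own synthetic Difference-in-Differences comparison, shocks to shared donors remain in summaries of the estimated effects. We ask how quickly a larger donor pool removes them. Pre-treatment paths are independent bounded draws of fixed length $T_0\ge4$, the treated and donor populations satisfy bounded overlap, and donor shocks are uncorrelated with equal variance. There are $G_0$ donors and at least as many treated units.

At a fixed ridge, the worst-case donor variance of the mean effect has exact order $G_0^{-4/(T_0+2)}$ rather than $G_0^{-1}$. This order is attained under random assignment, and centered slopes do no better. We also determine the dependence on the ridge $\rho$. Donor variance vanishes uniformly if and only if $\rho G_0^{4/(T_0-3)}\to\infty$. The donor inflation of plug-in heterogeneity vanishes uniformly if and only if $\rho G_0^{4/(T_0-2)}\to\infty$. For $T_0\ge5$ and paths uniform on a ball, one outlying donor destroys root-$G_0$ consistency of the complete estimator in a Gaussian parallel-trends model.

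Capping each donor's total weight at a fixed multiple of its equal share restores donor variance of order $G_0^{-1}$. At a fixed ridge, any multiple above the overlap constant preserves the worst-case order of the fitting criterion. Exactly equal use does not.

**Key Words:** synthetic control; donor sharing; ridge penalty; convex approximation; worst-case rates.

## 1 Introduction

Studies of effect heterogeneity often fit one synthetic control per treated unit and then average the estimates or regress them on a moderator. Hoshino and Nakakita (2026) show, for unit-level synthetic Difference-in-Differences (SDID; Arkhangelsky et al., 2021), that the donor contribution to a summary with coefficient $\ell$ is governed by $D^\top\ell$, where $D$ stacks the donor weights. Depending on this loading, the summary has a variance floor, keeps a donor term at the root rate, or is asymptotically free of donor noise.

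That classification takes $D$ as given. It leaves open which matrices the simplex programs produce as the pool grows. If treated units and donors come from the same population, one might expect each donor to receive a share of order $1/G_0$, so that the floor disappears at the usual rate.

A four-path calculation shows why this can fail. Suppose the paths $b$, $b_+$ and $b_-$ are each shared by $k$ donors, one further donor has path $o$, and
$$
b=(1-\epsilon)\frac{b_++b_-}{2}+\epsilon o .
$$
A treated unit at $b$ is fitted exactly by its own copies. It is also fitted exactly after a fraction $s$ of the weight is moved to the combination on the right. The squared norm of the weights is then
$$
\frac{(1-s)^2}{k}+\frac{s^2(1-\epsilon)^2}{2k}+s^2\epsilon^2 .
$$
For $\epsilon=k^{-1/2}$, the minimizing $s$ is at least $2/5$. The ridge therefore favors a weight of order $k^{-1/2}$ on the single donor, while every other weight has order $k^{-1}$. This reduces the variance of one estimate. If many treated units choose the same $o$, however, its shock does not average out. The problem is to find how many units can do so.

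### 1.1 Contribution and scope

We first determine, up to constants, the worst-case donor loadings of the mean, of centered slopes, and of total heterogeneity (Theorem 1). The bounds are sharp jointly in the pool size and the ridge. They assume independent bounded paths, bounded overlap and $T_0\ge4$, and need no density or factor structure. The bound for general linear targets assumes at least as many treated units as donors. The main step is a packing bound for the units that can rely on one given donor.

Our second result shows that slow convergence needs no elaborate population. For $T_0\ge5$, one outlier among uniformly distributed paths is enough (Theorem 2). Our third result analyzes a cap on reuse at a fixed ridge (Theorem 3). All three concern donor noise. We do not address persistent counterfactual mismatch.

### 1.2 Relation to existing work

For nearest-neighbor methods, the lemma of Stone (1977) limits the reuse of an observation in terms of the dimension. Abadie and Imbens (2006, 2011) bound the moments of the number of matches and obtain root-rate inference after bias correction. Lin and Han (2022) treat general imputation weights whose column sums converge in mean square. Our results show that the column sums of ridge-penalized simplex weights admit no uniform second-moment bound, and give their exact worst-case growth.

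Within the synthetic control literature, Ferman (2021) gives conditions under which the weights of one treated unit spread out as periods and donors both increase. Ben-Michael, Feller and Rothstein (2022) bound the noise in an average effect by the Frobenius norm of the realized weight matrix. Theorem 1 supplies the worst-case order of that norm, and shows that the loading of the mean has a different order when the ridge tends to zero. Abadie and L'Hour (2021) use a locality penalty, which our results do not cover.

The closest work on unequal reuse is Bottmer et al. (2024), who connect column sums to randomization bias. Their example in which all units rely on one donor has as many periods as units, whereas we keep the number of periods fixed. They and Hur and Liang (2024) impose exact column sums. The cap in Section 3.3 relaxes their constraint to an inequality.

The geometric proofs build on Dudley (1974) and Bronshteyn and Ivanov (1975). The packing bound was suggested by the area-sensitive estimates of Arya, da Fonseca and Mount (2023). The extremal configuration reflects the extremal role of hyperbolic space in convex projective geometry (Tholozan, 2017). Our fixed-ridge exponent also appears in the estimation of convex bodies from support functions (Guntuboyina, 2012). Lemma A.4 uses the martingale argument of Aden-Ali et al. (2023).

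## 2 Donor Loadings and a Sampling Model

### 2.1 Hard-simplex weights

There are $G_1$ treated units and $G_0$ donors, observed for $T_0$ periods before treatment and $T_1$ periods after it. A unit's *path* is its vector of pre-treatment outcomes minus their mean. Paths lie in a Euclidean space of dimension $p=T_0-1$, with norm $|\cdot|$ and closed unit ball $\mathbb B$. Write $x_h$ for donor paths and $b_g$ for treated paths.

The donor weights for a path $b$ are
$$
\omega(b)=\operatorname*{arg\,min}_{\omega\ge0,\ \mathbf 1^\top\omega=1}
\Big\{\Big|b-\sum_h\omega_hx_h\Big|^2+\widehat\rho\,\|\omega\|^2\Big\}.
\tag{1}
$$
The ridge $\widehat\rho>0$ may be any measurable function of the donor paths. Row $g$ of the loading matrix $D$ is $\omega(b_g)^\top$.

The complete estimator of Hoshino and Nakakita (2026) takes $\widehat\rho=T_0T_1^{1/2}\widehat\sigma^2$, where $\widehat\sigma$ is the standard deviation of the donors' first differences, computed here over the pre-treatment periods. Let $\bar Y_{i,0}$ and $\bar Y_{i,1}$ be the pre- and post-treatment means of unit $i$. For time weights $\lambda$, put $\Delta_i(\lambda)=\bar Y_{i,1}-\sum_{t\le T_0}\lambda_tY_{it}$. The fitted $\widehat\lambda$ minimizes, over the simplex, the centered sum of squares of the donor values $\Delta_h(\lambda)$ plus a ridge multiple of $\|\lambda\|^2$. The estimated effect is
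$$
\widehat\tau_g=\Delta_g(\widehat\lambda)-\sum_h\omega_h(b_g)\Delta_h(\widehat\lambda).
\tag{2}
$$

**Assumption 1 (Bounded paths and overlap).** All paths are independent. Donor paths have law $P_0$ and treated paths have law $P_1$. Both laws are supported in $\mathbb B$, and $P_1\le\Gamma P_0$ for a constant $\Gamma\ge1$.

Random assignment corresponds to $P_1=P_0$. For paths in a ball of radius $R$, replace the ridge by $\widehat\rho/R^2$.

### 2.2 Targets

Following Hoshino and Nakakita (2026), write the first-stage error as $u-Dv$, where $v$ contains the donor shocks. The common and differential loadings are
$$
\bar d=G_1^{-1}D^\top\mathbf 1,\qquad D_c=D-\mathbf 1\bar d^\top .
$$
For a moderator standardized so that $\mathbf 1^\top z=0$ and $z^\top z=G_1$, let $\ell_{\rm slope}=z/G_1$. Set $\ell_{\rm slope}=0$ if the moderator is constant in the sample.

Suppose that, given the paths and the moderator, $v$ has mean zero and covariance $\sigma^2I$. The donor contributions, divided by $\sigma^2$, are as follows.

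| Contribution | Value |
|---|---|
| Variance of the mean effect | $\lVert\bar d\rVert^2$ |
| Variance of the slope; also the inflation of explained heterogeneity | $\lVert D^\top\ell_{\rm slope}\rVert^2$ |
| Largest variance among targets with $\lVert\ell\rVert^2\le G_1^{-1}$ | $\lVert D\rVert_{\rm op}^2/G_1$ |
| Inflation of plug-in total heterogeneity | $\lVert D_c\rVert_F^2/G_1$ |

The third quantity bounds the first two. A shock covariance with eigenvalues bounded away from zero and infinity changes only constants.

## 3 Donor Reuse in a Growing Pool

### 3.1 Worst-case loadings

For $\rho>0$, define
$$
\alpha=\min\Big[1,\ \big\{G_0^4\rho^{T_0-3}\max(1,\rho)\big\}^{-1/(T_0+2)}\Big],
\qquad
\beta=\min\Big[1,\ \big\{G_0^4\rho^{T_0-2}\big\}^{-1/(T_0+2)}\Big].
$$

**Theorem 1 (Sharp rates for donor reuse).** *Let $T_0\ge4$. There are positive constants $c,C,C_0$, depending only on $T_0$ and $\Gamma$, such that the following hold for $G_0\ge C_0\max(1,\rho)$ and $G_1\ge2$.*

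*(i) If $\widehat\rho\ge\rho$, then under Assumption 1,*
$$
E\|\bar d\|^2\le C\Big(\alpha+\frac{\beta}{G_1}\Big),\qquad
\frac{E\|D_c\|_F^2}{G_1}\le\frac{E\|D\|_F^2}{G_1}\le C\beta .
$$
*If also $G_1\ge G_0$, then $E\|D\|_{\rm op}^2/G_1\le C\alpha$.*

*(ii) If $\widehat\rho\le\rho$, there are a law $P_0=P_1$ on $\mathbb B$ and a binary moderator for which*
$$
E\|\bar d\|^2\ge c\alpha,\qquad E\|D^\top\ell_{\rm slope}\|^2\ge c\alpha .
$$

*(iii) If $\widehat\rho\le\rho$, there is a law $P_0=P_1$ on $\mathbb B$ for which*
$$
\frac{E\|D_c\|_F^2}{G_1}\ge c\beta,\qquad E\|\bar d\|^2\ge \frac{c\beta}{G_1}.
$$

*Proof.* See Supplementary Appendix B. ∎

Consider a deterministic ridge in the stated range, with $G_1\ge G_0\to\infty$. If $\rho$ is fixed, all four contributions have worst-case order $G_0^{-4/(T_0+2)}$. The donor floor therefore vanishes for every population, but the donor term can dominate the own-unit variance of order $G_1^{-1}$. The order $G_0^{-1}$ holds uniformly only when $\rho$ is proportional to $G_0$.

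A shrinking ridge has two distinct thresholds. Linear targets lose their donor floor uniformly exactly when $\rho G_0^{4/(T_0-3)}\to\infty$. Plug-in heterogeneity loses its donor inflation uniformly exactly when $\rho G_0^{4/(T_0-2)}\to\infty$. Between the thresholds, every normalized linear target has vanishing donor variance, while the donor part of the variance-trace correction can remain of constant order.

**Remark 1 (The data-dependent ridge).** The rule $T_0T_1^{1/2}\widehat\sigma^2$ is bounded for paths in $\mathbb B$. If it is replaced by a positive constant whenever it vanishes, parts (ii) and (iii) apply with a fixed $\rho$. Part (i) holds for any rule after $\Pr(\widehat\rho<\rho)$ is added to each bound. To see this, apply it to $\max(\widehat\rho,\rho)$ and note that each quantity is at most one.

### 3.2 One outlying donor

The least favorable laws in Theorem 1 change with $G_0$. The next result concerns a single growing panel. In the *uniform design*, all paths are independent and uniform on $\mathbb B$. In the *outlier design*, the path of donor 1 is replaced by a fixed $o$ with $|o|=2$.

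**Theorem 2 (Effect of one donor).** *Fix $T_0\ge4$ and $T_1$, let $G_1\ge G_0\to\infty$, and use the complete estimator of Section 2.1.*

*(i) In the uniform design, $E\|D\|_{\rm op}^2/G_1=O(G_0^{-1}\log G_0)$.*

*(ii) In the outlier design, for every $\epsilon>0$ there is $c_\epsilon>0$ such that*
$$
\liminf\Pr\big\{\bar d_1\ge c_\epsilon G_0^{-4/(T_0+4)}\big\}\ge1-\epsilon .
$$

*(iii) Suppose $\bar Y_{i,1}=\bar Y_{i,0}+\gamma+\tau_i+v_i$, where $\gamma$ is a common trend and $\tau_i=0$ for donors. Let the $v_i$ be independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the pre-treatment panel. If $T_0\ge5$, then in the outlier design*
$$
\sqrt{G_0}\,\Big|G_1^{-1}\sum_g(\widehat\tau_g-\tau_g)\Big|\to_p\infty .
$$

*Proof.* See Supplementary Appendix B. ∎

Unweighted Difference-in-Differences is root-$G_0$ consistent in this model. The SDID failure comes from the post-treatment shock of one donor. The proof also applies when the time weights are replaced by a least-squares adjustment on the donor paths, so the bias correction used for matching does not repair it.

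### 3.3 A cap on reuse

Fix $\rho>0$. For a nonnegative matrix $D$ with unit row sums, define the average fitting criterion
$$
F(D)=G_1^{-1}\sum_g\Big\{\Big|b_g-\sum_hD_{gh}x_h\Big|^2+\rho\sum_hD_{gh}^2\Big\}.
$$
For $\kappa\ge1$, let $F_\kappa$ be its minimum subject to $\bar d_h\le\kappa/G_0$ for every donor. This is one convex quadratic program. The case $\kappa=\infty$ gives the separate fits (1), and $\kappa=1$ forces equal use.

**Theorem 3 (Cost of a cap).** *Fix $T_0\ge4$ and $\rho>0$, and let $G_1\ge G_0$ with $G_0$ sufficiently large. The constants below depend only on $T_0,\rho,\Gamma,\kappa$.*

*(i) Every matrix satisfying the cap has $\|D\|_{\rm op}^2/G_1\le\kappa/G_0$.*

*(ii) If $\kappa>\Gamma$, then, with suprema over the laws in Assumption 1,*
$$
cG_0^{-4/(T_0+2)}\le\sup EF_\infty\le\sup EF_\kappa\le CG_0^{-4/(T_0+2)} .
$$

*(iii) In the uniform design, $EF_1\ge cG_0^{-4/(T_0+3)}$.*

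*Proof.* See Supplementary Appendix B. ∎

Under random assignment, any fixed slack above equal use thus gives root-$G_0$ donor exposure for all normalized linear targets and preserves the worst-case order of the criterion. Removing the slack worsens that order.

## 4 The Medicaid Design

The application of Hoshino and Nakakita (2026) has $T_0=6$. At this length and a fixed ridge, worst-case donor standard deviations decrease as $G_0^{-1/4}$, and the outlier in Theorem 2 receives a share of order at least $G_0^{-2/5}$. The two ridge thresholds are $G_0^{-4/3}$ and $G_0^{-1}$.

Their reported common loadings show little concentration. For their primary cohort, $\|\bar d\|$ is $0.320$ with 11 donors and $0.263$ with 17, against the smallest possible values $0.302$ and $0.243$. Our results do not call those estimates into question. They show that such nearly equal use has to be checked, because random assignment and a large pool do not guarantee it.

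## 5 Discussion

A ridge spreads the weights within each row of the loading matrix, but it can direct many rows toward the same column. For bounded paths with overlap, we have determined how large the resulting loadings can be and how they depend on the ridge. A cap on column sums removes the slow donor rate.

The results have several limits. The rates are worst-case, and Theorem 2(i) shows that a particular population can behave much better. We have not tracked the dependence of the constants on $T_0$ or treated $T_0\le3$. The cap controls donor noise only, so bias from imperfect fit still requires an outcome model or a sensitivity analysis.

---

# Supplementary Material

Appendix A collects the optimization, geometric and probabilistic lemmas. Appendix B proves the theorems. Throughout, $n=G_0$ and $p=T_0-1\ge3$. Unless stated otherwise, $c$ and $C$ depend only on $p$ and $\Gamma$. Families of points are counted with multiplicity.

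## A The Hard-Simplex Program and Packing Bounds

### A.1 An affine representation of the weights

Put
$$
r(b)=b-\sum_h\omega_h(b)x_h,\qquad q(b)=\|\omega(b)\|^2+|r(b)|^2/\widehat\rho .
$$
Thus $\widehat\rho\,q(b)$ is the minimum in (1).

**Lemma A.1.** *For each $b$ there is an affine function $a_b$ with*
$$
\omega_h(b)=a_b(x_h)_+,\qquad a_b(b)=q(b),\qquad |\nabla a_b|^2\le q(b)/\widehat\rho .
$$
*Moreover, every affine $f$ with $f(b)=1$ satisfies*
$$
1/q(b)\le\sum_hf(x_h)_+^2+\widehat\rho\,|\nabla f|^2 .
\tag{A.1}
$$

*Proof.* The Karush–Kuhn–Tucker conditions give $\omega_h=a_b(x_h)_+$ for an affine $a_b$ with gradient $r/\widehat\rho$. For every affine $f$,
$$
f(b)=\sum_h\omega_hf(x_h)+\nabla f\cdot r .
$$
Taking $f=a_b$ gives $a_b(b)=q(b)$. Bounding $f(x_h)$ by its positive part and applying Cauchy–Schwarz gives (A.1). ∎

### A.2 Packing near a common anchor

We use two elementary facts. First, let $K$ be a nonempty compact convex subset of the unit ball of $\mathbb R^m$, with $m\le p$, and let $0<\delta\le1$. If $N$ points have mutual distances at least $\sqrt\delta$ and distances to $K$ in $[2-\delta,2]$, then
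$$
N\le C\delta^{-(m-1)/2}.
\tag{A.2}
$$
Indeed, the open balls of radius $\sqrt\delta/2$ around them are disjoint and lie at distances between $2-3\sqrt\delta/2$ and $2+\sqrt\delta/2$ from $K$. By Steiner's formula and the monotonicity of intrinsic volumes, that shell has volume at most $C\sqrt\delta$.

Second, if $z_i=y_i+2e_i$, then $|a+b|^2\ge4a\cdot b$ gives
$$
|z_i-z_j|^2\ge8\{e_i\cdot(y_i-y_j)+e_j\cdot(y_j-y_i)\}.
\tag{A.3}
$$

**Lemma A.2.** *Let $(y_i,u_i)$, $i\le N$, be pairs of vectors in $\mathbb R^m$, where $2\le m\le p$.*

*(a) If $L\ge1$ and $1\le u_i\cdot(y_i-y_j)\le L$ for all $i\ne j$, then $N\le CL^{(m-1)/2}$.*

*(b) Suppose $R\ge1$, $|y_i|\le1$, $|u_i|\le R$, and $u_i\cdot(y_i-y_j)\ge-1$ for all $i,j$. Then the indices can be split into at most $CR^{(m-1)/2}$ classes, within each of which $u_i\cdot(y_i-y_j)\le3$.*

*Proof.* Let $K$ be the convex hull of the $y_i$.

(a) Assume $N\ge2$, and let $m'\le m$ be the dimension of $K$. Restrict the linear forms $u_i$ to its affine hull. The hypothesis is invariant under affine changes of coordinates. By John's theorem, we may therefore assume that $K$ lies between the balls of radii $1/m'$ and $1$ about the origin.

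The form $u_i$ varies by at most $L$ on $K$, so $|u_i|\le m'L/2$. With $e_i=u_i/|u_i|$, each $z_i$ is at distance exactly $2$ from $K$. By (A.3), $|z_i-z_j|^2\ge1/(mL)$ for $i\ne j$. Now apply (A.2) in dimension $m'$.

(b) The indices with $|u_i|\le1$ form one class. For each $s=2,4,\dots$ below $2R$, consider the indices with $s/2<|u_i|\le s$. Put $e_i=u_i/|u_i|$ and $\delta=2/s$. Then $e_i\cdot(y_i-y)\ge-\delta$ for all $y\in K$, so the distance from $z_i$ to $K$ lies in $[2-\delta,2]$.

Choose a maximal $\sqrt\delta$-separated subset of these $z_i$ and assign each index to a nearest member. By (A.2), this gives at most $Cs^{(m-1)/2}$ classes, each of diameter at most $2\sqrt\delta$. Within a class, (A.3) yields $e_i\cdot(y_i-y_j)\le\delta/2+\delta$, and hence $u_i\cdot(y_i-y_j)\le3$. Since $m\ge2$, the class counts form a geometric series. ∎

The next lemma is the source of the difference between $\alpha$ and $\beta$.

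**Lemma A.3 (Anchored packing).** *Let $y_1,\dots,y_N\in\mathbb B$ and $A\ge1$. Suppose that affine functions $f_i$ satisfy*
$$
f_i(y_i)=1,\qquad f_i(y_j)\le\tfrac12\quad(j\ne i),\qquad|\nabla f_i|\le A .
$$
*Then $N\le CA^{(p-1)/2}$. If in addition $0\le f_i(o)\le L$ for all $i$, where $o\in\mathbb B$ and $1\le L\le A$, then*
$$
N\le CA^{(p-2)/2}L^{1/2}.
$$

*Proof.* Put $u_i=\nabla f_i$. For $i\ne j$ we have $1/2\le u_i\cdot(y_i-y_j)\le2A$, so Lemma A.2(a) gives the first claim.

For the second claim, translate $o$ to the origin. Then $|y_i|\le2$ and
$$
u_i\cdot y_i\ge-L,\qquad u_i\cdot y_j\le L\quad\text{for all }i,j .
\tag{A.4}
$$
We shall split the indices into at most $C(A/L)^{(p-2)/2}$ classes on which $u_i\cdot(y_i-y_j)\le CL$. By Lemma A.2(a), each such class has at most $CL^{(p-1)/2}$ members, which proves the claim.

The indices with $\|y_i\|_\infty\le L/A$ form one such class. Group the others by the position and sign of a largest coordinate of $y_i$, and by the dyadic number $r\in(L/A,2]$ with $r/2<\|y_i\|_\infty\le r$. Within one group, a signed permutation of coordinates gives
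$$
y_i=t_i(1,w_i),\qquad r/2<t_i\le r,\qquad|w_i|\le\sqrt p,\qquad u_i=(\gamma_i,\xi_i).
$$
By (A.4), $\gamma_i+\xi_i\cdot w_i\ge-2L/r$ and $\gamma_i+\xi_i\cdot w_j\le2L/r$. Hence $\xi_i\cdot(w_i-w_j)\ge-4L/r$.

Apply Lemma A.2(b) in dimension $p-1$ to the pairs $\big(w_i/\sqrt p,\ \sqrt p\,r\xi_i/(4L)\big)$, with $R=\sqrt p\,rA/L$. It produces at most $C(rA/L)^{(p-2)/2}$ classes on which $\xi_i\cdot(w_i-w_j)\le12L/r$. On each class $\gamma_i+\xi_i\cdot w_j\ge-14L/r$. Therefore $u_i\cdot y_j\ge-14L$ and $u_i\cdot(y_i-y_j)\le15L$. Since $p\ge3$, the sum over dyadic $r$ is geometric and gives the required number of classes. ∎

### A.3 Two probability bounds

**Lemma A.4.** *Consider a measurable property that a point may have relative to a finite unordered family. Suppose that the property is preserved when members of the family are deleted. Suppose also that, in every finite family, at most $m$ members have it relative to the remaining members. Let $x_1,x_2,\dots$ be independent with law $P$, and let $Z_i$ be the $P$-measure of the points having the property relative to $x_1,\dots,x_i$. Then*
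$$
EZ_n\le\frac{m}{n+1},\qquad E\exp(nZ_{n-1}/8)\le e^m .
$$

*Proof.* Let $I_i$ indicate that $x_i$ has the property relative to its predecessors. Condition on the unordered family $\{x_1,\dots,x_i\}$ and on all later points. This determines every $I_j$ with $j>i$, and by exchangeability $I_i=1$ with conditional probability at most $m/i$. Taking $i=n+1$ proves the first claim.

Let $R=\sum I_i$ and $S=\sum Z_{i-1}$, with both sums over $n/2<i\le n$. Successive conditioning, starting from the smallest index, gives $Ee^R\le\exp(2m\sum1/i)\le e^{2m}$. In the forward direction,
$$
E(e^{-I_i}\mid x_1,\dots,x_{i-1})=1-(1-e^{-1})Z_{i-1}\le e^{-Z_{i-1}/2},
$$
so $Ee^{S/2-R}\le1$. Cauchy–Schwarz gives $Ee^{S/4}\le e^m$. Since $Z_i$ is nonincreasing, $S\ge nZ_{n-1}/2$. ∎

**Lemma A.5.** *Let $\widehat P$ be the empirical law of $N\ge n\ge3$ independent draws from a law $P$ on $\mathbb R^p$, and let $0<\theta\le1$. With probability at least $1-C/n$, for every $m\ge1$ and every union $U$ of at most $m$ open halfspaces,*
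$$
P(U)\le(1+\theta)\widehat P(U)+C_\theta\,\frac{m\log n}{n},
$$
*and the same holds with $P$ and $\widehat P$ exchanged.*

*Proof.* We use the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class with shatter function $\mathbb S$, put $\eta=\{\log\mathbb S(2N)+\log(4/\delta)\}/N$. Each of the inequalities
$$
P-\widehat P\le2(\eta P)^{1/2},\qquad \widehat P-P\le2(\eta\widehat P)^{1/2}
$$
holds throughout the class with probability at least $1-\delta$. Here $\mathbb S(2N)\le(2N+1)^{(p+1)m}$. Take $\delta=n^{-m}$, sum over $m$, and use the arithmetic–geometric mean inequality. ∎

## B Proofs

### B.1 Proof of Theorem 1(i)

*Separated points.* Let $k\ge\max(1,\rho/5)$. Call $b\in\mathbb B$ *$k$-separated* from a finite family in $\mathbb B$ if some affine $f$ has $f(b)=1$ and $|\nabla f|^2\le k/\rho$, and exceeds $1/2$ at no more than $2k$ members of the family. Say that $b$ is $k$-separated *with anchor $o$* if $f$ can also be chosen with $0\le f(o)\le\sqrt k$. Both conditions define closed sets and are preserved under deletion.

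In any finite family, consider the members that are $k$-separated from the rest, and choose a function for each. Join two of them if the function of either exceeds $1/2$ at the other. This graph has average degree at most $4k$. By Turán's theorem, it has an independent set containing at least a fraction $1/(4k+1)$ of its vertices. Lemma A.3, with $A=3\sqrt{k/\rho}$, bounds the size of that set. The number of $k$-separated members is therefore at most
$$
m_k=Ck^{(p+3)/4}\rho^{-(p-1)/4}.
$$
For a fixed anchor in $\mathbb B$, the same argument gives the bound
$$
m_k^\circ=Ck^{(p+3)/4}\rho^{-(p-2)/4}\max(1,\rho)^{-1/4}.
$$
For $\rho\le1$, this uses the second claim of Lemma A.3 with $L=\sqrt k$. For $\rho>1$, it is the unanchored bound.

*From weights to separation.* For $k=2,4,8,\dots$, say that $b$ is in class $k$ if $1/k<\|\omega(b)\|^2\le2/k$. Comparison with uniform weights gives
$$
1/n\le\|\omega(b)\|^2\le q(b)\le1/n+4/\rho\le5/\rho .
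$$
Only classes with $\rho/5<k\le2n$ occur, and all sums below are over these classes.

For $b$ in class $k$, put $f=a_b/q(b)$. Lemma A.1 gives
$$
f(b)=1,\qquad|\nabla f|^2\le k/\rho,\qquad\sum_hf(x_h)_+=1/q(b)<k .
\tag{B.1}
$$
Thus $b$ is $k$-separated from the donors. If $\omega_j(b)>0$, then $0<f(x_j)\le q(b)^{-1/2}\le\sqrt k$. In that case $b$ is $k$-separated from the other donors with anchor $x_j$.

For every $\theta>0$, summing two geometric series gives
$$
\sum_kk^{-1}\min\{1,\theta k^{(p+3)/4}\}\le C\min\{1,\theta^{4/(p+3)}\}.
\tag{B.2}
$$
By Lemma A.4, $b_1$ is in class $k$ with probability at most $\Gamma m_k/n$. Hence
$$
E\|D\|_F^2/G_1=E\|\omega(b_1)\|^2\le C\beta .
$$
Centering the columns cannot increase the Frobenius norm.

*Operator norm.* Let $N_{jk}$ count the treated units in class $k$ that give donor $j$ positive weight. Applying Cauchy–Schwarz on the support of each row gives
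$$
\|Dz\|^2\le\sum_k\frac2k\sum_jN_{jk}z_j^2 .
$$
Given the donors, let $\pi_{jk}$ be the $P_0$-measure of the paths in class $k$ with $\omega_j>0$. Conditionally, $N_{jk}$ is binomial and $Ee^{N_{jk}}\le\exp(2\Gamma G_1\pi_{jk})$. By Jensen's inequality, the conditional mean of $\max_jN_{jk}$ is at most $\log n+2\Gamma G_1\max_j\pi_{jk}$. Therefore
$$
\frac{E\|D\|_{\rm op}^2}{G_1}\le\sum_k\frac2k\min\Big\{1,\ 2\Gamma E\max_j\pi_{jk}+\frac{\log n}{G_1}\Big\}.
\tag{B.3}
$$

Condition on $x_j$ and apply Lemma A.4 to separation with anchor $x_j$. This gives $E\exp(n\pi_{jk}/8)\le\exp(m_k^\circ)$, and hence
$$
E\max_j\pi_{jk}\le8(m_k^\circ+\log n)/n .
$$
For $G_1\ge n$, (B.2) and (B.3) now yield
$$
\frac{E\|D\|_{\rm op}^2}{G_1}\le C\alpha+\frac{C\log n}{n\max(1,\rho)}\le C'\alpha ,
$$
because $\alpha\ge n^{-2/3}/\max(1,\rho)$.

*The mean.* Let $\mu=\int\omega(b)\,dP_1(b)$. Conditional independence of the rows gives
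$$
E\|\mu\|^2\le E\|\bar d\|^2\le E\|\mu\|^2+G_1^{-1}E\|\omega(b_1)\|^2 .
$$
Keep the ridge rule fixed and apply the left inequality to an auxiliary sample of $n$ treated units. The operator-norm bound gives $E\|\mu\|^2\le C\alpha$. The right inequality then proves the claim for every $G_1$. ∎

### B.2 Proof of Theorem 1(ii) and (iii)

**Lemma B.1.** *Suppose that $\widehat\rho\le\rho$ and that between $k/2$ and $2k$ donors have path $b$. Suppose also that an affine $f$ with $f(b)=1$ satisfies*
$$
\sum_{h:\,x_h\ne b}f(x_h)_+^2+\rho|\nabla f|^2\le k/16 .
\tag{B.4}
$$
*Then $\omega(b)$ gives those donors total weight at least $8/9$, and $q(b)\ge4/(9k)$. Moreover, $a_b(b')\le q(b)/2$ at every other path $b'$ shared by at least $k/2$ donors.*

*Proof.* If $N$ donors have path $b$, each receives weight $q(b)$. By (A.1), $1/q(b)\le N+k/16\le9N/8$. This proves the first two claims. The remaining weight is at most $1/9$, so $a_b(b')\le2/(9k)\le q(b)/2$. ∎

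**Part (ii).** Put
$$
\nu=\max(1,\rho),\qquad s=\min(1,\sqrt\rho),\qquad\Lambda=\nu s^{-(p-2)/2}.
$$
Then $\rho=\nu s^2$ and $\alpha=\min\{1,\nu^{-1}(\Lambda/n)^{4/(p+3)}\}$.

We choose a large constant $K_0$ first, and then $C_0\ge\max(4,K_0)$. We may assume that $n\ge K_0\Lambda$. Otherwise $\rho<1$, and we increase $\rho$ until $n=K_0\Lambda$. The condition $\widehat\rho\le\rho$ persists, and the new $\alpha$ is a positive constant, so the bound for the new value implies the original one. Let
$$
J=\big\lfloor\{n/(K_0\Lambda)\}^{1/(p+3)}\big\rfloor\ge1 .
$$

*The population.* Consider the following grid on a hyperboloid:
$$
x(t,y)=c_0\big(t,\ ty,\ t|y|^2+s/t\big),\qquad
t\in\{e^{l/J}:l=-J,\dots,J\},\qquad
y\in\frac{\sqrt s}{J}\mathbb Z^{p-2}\cap[0,1]^{p-2}.
$$
Choose $c_0>0$, depending only on $p$, so that the grid and the point $x_*=2x(1,0)$ lie in $\mathbb B$. Spread mass $1/2$ equally over the grid. Put mass $\nu/n$ at the origin, and put the remaining mass, which is at least $1/4$, at $x_*$.

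The number of grid points has order $J^{p-1}s^{-(p-2)/2}$. The expected number $k$ of donors at each grid point therefore satisfies
$$
cK_0\nu J^4\le k\le CK_0\nu J^4,\qquad\text{where }\nu J^4\le1/\alpha .
\tag{B.5}
$$

*A test function.* Fix a grid point $b=x(t,y)$ with $|l|<J$, and put $b_\pm=x(te^{\pm1/J},y)$. The linear form
$$
\xi(z_0,z,z_1)=c_0^{-1}\Big\{\frac{t}{2s}\big(|y|^2z_0-2y\cdot z+z_1\big)+\frac{z_0}{2t}\Big\}
$$
satisfies
$$
\xi\{x(t',y')\}=\frac{tt'}{2s}|y-y'|^2+\frac12\Big(\frac t{t'}+\frac{t'}t\Big).
$$
It equals $1$ at $b$. It is at least $1+1/(16J^2)$ at every other grid point, and at least $2$ at $x_*$. Thus $f=1-16J^2(\xi-1)$ has $f(b)=1$ and is nonpositive on the support except at $b$ and the origin. Also $f(0)\le17J^2$ and $|\nabla f|\le CJ^2/s$.

*The weight at the origin.* The number $N_0$ of donors at the origin is binomial with mean $\nu\ge1$. The Paley–Zygmund and Markov inequalities give
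$$
\Pr(\nu/2<N_0\le32\nu)\ge1/8-1/32 .
$$
By Chebyshev's inequality, the counts at $b,b_+,b_-$ all lie in $[k/2,2k]$ except with probability $12/k$. For large $K_0$, these events hold together with probability at least $1/16$. On their intersection, the left side of (B.4) is at most $C\nu J^4\le k/16$, so Lemma B.1 applies.

Since $b_++b_-=2\cosh(1/J)\,b$ and $a_b$ is affine,
$$
\{\cosh(1/J)-1\}\,a_b(0)=\cosh(1/J)\,q(b)-\tfrac12\{a_b(b_+)+a_b(b_-)\}\ge q(b)/2 .
$$
Using $\cosh(1/J)-1\le J^{-2}$, we obtain $a_b(0)\ge2J^2/(9k)$.

Let $w\in\mathbb R^n$ equal $N_0^{-1/2}$ on the donors at the origin and zero elsewhere, with $w=0$ if $N_0=0$. On the event above, (B.5) gives
$$
w^\top\omega(b)=\sqrt{N_0}\,a_b(0)\ge c\sqrt\alpha ,
$$
where $c$ now also depends on $K_0$. Grid points with $|l|<J$ have total mass at least $1/6$, and $w^\top\omega\ge0$ always. With $Z_g=\mathbf 1\{b_g\ne x_*\}$, it follows that
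$$
E\{Z_1w^\top\omega(b_1)\}\ge c_1\sqrt\alpha ,
$$
where $c_1$ does not depend on $C_0$. Hence $E\|\bar d\|^2\ge(Ew^\top\bar d)^2\ge c_1^2\alpha$.

*The slope.* Take $Z_g$ as the moderator, with sample mean $\bar Z$. Then
$$
\{\bar Z(1-\bar Z)\}^{1/2}D^\top\ell_{\rm slope}
=G_1^{-2}\sum_{g,g'}Z_g(1-Z_{g'})\{\omega(b_g)-\omega(b_{g'})\}.
$$
Let $N_*$ count the donors at $x_*$. Comparison with equal weights on those donors gives $\|\omega(x_*)\|^2\le2/(N_*+1)$, and this bound is trivial if $N_*=0$. Its expectation is at most $8/n$. Taking the inner product of the last display with $w$ yields
$$
E\|D^\top\ell_{\rm slope}\|\ge\frac{G_1-1}{G_1}\,P_0\{x_*\}\big(c_1\sqrt\alpha-\sqrt{8/n}\big).
$$
Finally, $n\alpha\ge(n/\nu)^{(p-1)/(p+3)}\ge C_0^{1/3}$. For large $C_0$, the right side is at least $c_1\sqrt\alpha/16$. Jensen's inequality completes part (ii).

**Part (iii).** Let $J=c_2\min\{(n/\rho)^{1/(p+3)},\,n^{1/(p-1)}\}$. Choose $c_2$ small, and then $C_0$ large enough that $J\ge1$. Let $P_0=P_1$ be uniform on a maximal $1/J$-separated subset of the unit sphere. This set has at least two points, and its size has order $J^{p-1}$. The expected number $k$ of donors at each point satisfies
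$$
\max(16,\,64\rho J^4)\le k\le C/\beta .
$$

For a support point $b$, the function $f(x)=1-2J^2(1-b\cdot x)$ is nonpositive at the other support points and satisfies (B.4). With probability at least $1/4$, the paths $b_1$ and $b_2$ differ and both have donor counts in $[k/2,2k]$. By Lemma B.1, the entries of $\omega(b_1)-\omega(b_2)$ then sum to at least $7/9$ over at most $2k$ coordinates. Hence
$$
E\|D_c\|_F^2=\frac{G_1-1}{2}\,E\|\omega(b_1)-\omega(b_2)\|^2\ge cG_1\beta .
$$
Since $D$ has nonnegative entries, $\|\bar d\|^2\ge\|D\|_F^2/G_1^2\ge\|D_c\|_F^2/G_1^2$. ∎

### B.3 Proof of Theorem 2

**Part (i).** Work on the event of Lemma A.5 for the donors, with $\theta=1$. Let $b$ be in class $k$, and put $f=a_b/q(b)$. The last relation in (B.1) holds for any ridge, so
$$
P_0(f>1/2)\le C(k+\log n)/n .
$$
Contraction toward $b$ by the factor $1/2$ maps $\mathbb B\cap\{f>0\}$ into $\mathbb B\cap\{f>1/2\}$. Therefore $P_0(f>0)\le\eta_k$, where $\eta_k=C(k+\log n)/n$.

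Suppose $\eta_k<1/2$. The set $\mathbb B\cap\{f>0\}$ is then a cap of depth at most $t=C\eta_k^{2/(p+1)}$. It contains $b$ and every donor with positive weight. Thus $\omega_j(b)>0$ implies
$$
|b|\ge1-t,\qquad|b-x_j|\le2\sqrt{2t}.
$$
These conditions define a set of probability at most $Ct^{(p+1)/2}$, so $\pi_{jk}\le C\eta_k$. The same bound is trivial if $\eta_k\ge1/2$.

Including the exceptional event, $E\max_j\pi_{jk}\le C(k+\log n)/n$. Inequality (B.3) holds for any ridge when the sum runs over all dyadic $k\le2n$. Substitution proves part (i).

**Part (ii).** Constants may now depend on $T_1$. The ridge converges in probability to a positive constant. With probability tending to one, it therefore lies in a fixed interval $[\rho_-,\rho_+]\subset(0,\infty)$.

Put $t=n^{-2/(p+5)}$, so that $nt^{(p+1)/2}=t^{-2}$. The set
$$
U=\{b:1-t\le|b|\le1,\ b\cdot o\ge3/2\}
$$
has probability at least $ct$. Fix $\epsilon>0$ and $b\in U$. All bounds below are uniform in $b$.

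The function $f(x)=1+(x\cdot b/|b|-|b|)/t$ has $f(b)=1$. On $\mathbb B$ it is at most $2$, and it is positive only on a cap of depth at most $2t$. Also $f(o)\le3/t$ and $|\nabla f|=1/t$. Hence $E\sum_hf(x_h)_+^2+\rho_+|\nabla f|^2\le Ct^{-2}$. By (A.1) and Markov's inequality,
$$
q(b)\ge c\epsilon t^2
\tag{B.6}
$$
except with probability $\epsilon+o(1)$.

For a large constant $L$, put $y=b-Lt(o-b)$. For large $n$,
$$
|y|^2\le1-Lt+9L^2t^2\le1-Lt/2 .
$$
The set $\mathbb B\cap(2y-\mathbb B)$ is symmetric about $y$. It contains every $y+z$ with $|y\cdot z|\le Lt/8$ and $|z|^2\le Lt/4$, so its probability is at least $c(Lt)^{(p+1)/2}$. With probability tending to one, the number $N$ of donors in it is at least $cL^{(p+1)/2}t^{-2}$.

Given $N$, the average $\bar x$ of these donors satisfies $E|\bar x-y|^2\le1/N$. Thus $|\bar x-y|^2\le1/(\epsilon N)$ except with probability $\epsilon$. Since the weights sum to one, $a_b(\bar x)\le1/N$. Lemma A.1 gives
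$$
a_b(y)\le\frac1N+\Big\{\frac{q(b)}{\rho_-\epsilon N}\Big\}^{1/2}\le\frac{q(b)}2 .
$$
The last step holds for large $L=L(\epsilon)$, because (B.6) gives $Nq(b)\ge c\epsilon L^{(p+1)/2}$.

On the other hand, $a_b(y)=q(b)-Lt\{a_b(o)-q(b)\}$. Therefore, for large $n$,
$$
\omega_1(b)\ge\frac{q(b)}{2Lt}\ge c'_\epsilon t
$$
with probability at least $1-3\epsilon$.

Condition on the treated paths. By Markov's inequality, this bound holds for at least half of the treated units in $U$ with probability at least $1-6\epsilon$. Since $G_1t\to\infty$, their number is at least $cG_1t$ with probability tending to one. On these events $\bar d_1\ge c''_\epsilon t^2$. As $t^2=n^{-4/(T_0+4)}$ and $\epsilon$ is arbitrary, part (ii) follows.

**Part (iii).** Regard $\theta=\widehat\lambda-T_0^{-1}\mathbf 1$ as a vector in the path space. Let $v$ collect the donor shocks, let $\bar v_1$ be the average treated shock, and let $\bar r$ be the average of the $r(b_g)$. By (2),
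$$
G_1^{-1}\sum_g(\widehat\tau_g-\tau_g)=\bar v_1-\bar d^\top v-\theta\cdot\bar r,
\qquad|\bar r|\le3 .
$$

Let $X$ stack the donor paths, centered across donors. Uniform time weights correspond to $\theta=0$ and minimize the time penalty. Comparison with them gives $\|X\theta\|^2\le2v^\top X\theta$. Hence $\|X\theta\|$ is at most twice the norm of the projection of $v$ on the column space of $X$, which is $O_p(1)$. Since $X^\top X/n$ has a positive-definite limit, $\theta=O_p(n^{-1/2})$.

Also $\bar v_1=O_p(n^{-1/2})$. Given the pre-treatment panel, $\bar d^\top v$ is centered normal with standard deviation $\sigma\|\bar d\|\ge\sigma\bar d_1$. For $T_0\ge5$, part (ii) gives $\sqrt n\,\bar d_1\to_p\infty$, and the claim follows. ∎

### B.4 Proof of Theorem 3

Constants may now depend on $\rho$ and $\kappa$.

**Part (i).** Jensen's inequality in each row gives $\|Dz\|^2\le G_1\sum_h\bar d_hz_h^2\le\kappa G_1\|z\|^2/n$.

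**Part (ii).** The uncapped solution satisfies $F_\infty\ge\rho\|D\|_F^2/G_1$, so the lower bound follows from Theorem 1(iii).

For the upper bound, take $\kappa$ finite and choose $\theta\in(0,1]$ with $(1+\theta)^3\Gamma\le\kappa$. Work on the event of Lemma A.5 for both samples. Its complement contributes $O(1/n)$, because $F\le4+\rho$.

The capped program is a feasible convex quadratic program. It therefore has multipliers $\psi_h\ge0$ such that
$$
F_\kappa=\frac1{G_1}\sum_g\phi_g-\frac\kappa n\sum_h\psi_h,
\qquad
\phi_g=\min_\omega\Big\{\Big|b_g-\sum_h\omega_hx_h\Big|^2+\rho\|\omega\|^2+\psi^\top\omega\Big\},
$$
where the minimum is over the simplex. We claim that, for every $u>0$,
$$
\frac{\#\{g:\phi_g>(1+\theta)u\}}{G_1}\le(1+\theta)^2\Gamma\,\frac{\#\{h:\psi_h>u\}}{n}+\varepsilon(\theta u),
\tag{B.7}
$$
where
$$
\varepsilon(s)=\min\Big\{1,\ Cs^{-(p-1)/4}\,\frac{s^{-1}+\log n}{n}\Big\}\,\mathbf 1\{s<4+\rho\}.
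$$

Put $s=\theta u$, $S=\{h:\psi_h\le u\}$ and $k=\lceil2\rho/s\rceil$. If $s\ge4+\rho$, then either $S$ is empty or the left side of (B.7) is zero, and the claim holds in both cases. If $s<4+\rho$ and $|S|<k$, the right side is at least one.

In the remaining case, let $K$ be the set of convex combinations of the donors in $S$ with every weight at most $1/k$. Dudley's (1974) theorem states that a compact convex subset of $\mathbb B$ is contained in an intersection of $O(1+t^{-(p-1)/2})$ closed halfspaces lying within distance $t$ of it. Let $Q\supset K$ be such an intersection for $t=\sqrt{s/2}$, with $m\le Cs^{-(p-1)/4}$ halfspaces. If $b_g\in Q$, then
$$
\phi_g\le s/2+\rho/k+u\le(1+\theta)u .
$$

Each of the $m$ complementary open halfspaces contains fewer than $k$ donors from $S$. Otherwise the average of $k$ such donors would belong both to that halfspace and to $K$. Thus at most $n-|S|+mk$ donors lie outside $Q$. Apply Lemma A.5 to the treated sample, then $P_1\le\Gamma P_0$, and then Lemma A.5 to the donors. This proves (B.7).

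Integrating (B.7) over $u$ and multiplying by $1+\theta$ gives
$$
\frac1{G_1}\sum_g\phi_g\le\frac\kappa n\sum_h\psi_h+\frac{1+\theta}{\theta}\int_0^\infty\varepsilon(s)\,ds .
$$
Split the last integral at $s_0=n^{-4/(p+3)}$. For $s\ge s_0$, we have $s^{-(p-1)/4}\le s^{-1/2}s_0^{-(p-3)/4}$. The integral is therefore at most $Cs_0+Cs_0^{3/2}\log n\le C's_0$, which proves part (ii).

**Part (iii).** Let $D$ attain $F_1$, write $r_g=b_g-\sum_hD_{gh}x_h$, and put $\phi=EF_1>0$. The constraint forces $\bar d_h=1/n$ for every $h$. Hence
$$
W:=\frac1{G_1}\sum_{g,h}D_{gh}|x_h-b_g|^2
=\frac1n\sum_h|x_h|^2-\frac1{G_1}\sum_g|b_g|^2+\frac2{G_1}\sum_gb_g\cdot r_g .
$$
The first two terms have the same expectation, so $EW\le2\sqrt\phi$.

The expected number of treated–donor pairs within distance $t$ is at most $G_1nt^p$. By Cauchy–Schwarz, their expected total weight, divided by $G_1$, is at most $(\phi nt^p/\rho)^{1/2}$. This equals $1/2$ when $t^p=\rho/(4n\phi)$, and then $EW\ge t^2/2$. Consequently
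$$
\{\rho/(4n\phi)\}^{2/p}\le4\sqrt\phi ,
$$
which gives $\phi\ge cn^{-4/(p+4)}=cG_0^{-4/(T_0+3)}$. ∎
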